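# Best-of-Both-Worlds Policy Optimization for CMDPs on Every Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in *constrained Markov decision processes* (CMDPs) with bandit feedback. Existing best-of-both-worlds algorithms handle stochastic and adversarial constraints, provided that one regime lasts for all $T$ episodes. We give a policy optimization algorithm whose guarantees hold on *every interval* of episodes at once, with no assumption on the rewards, constraints or transitions outside the interval. With $N$ state-action pairs, its violation on every feasible interval $I$ is $\widetilde O(\sqrt{NT})$ and its regret is $\widetilde O(\sqrt{NT}/\rho_I)$, where $\rho_I$ is the unknown Slater parameter of that interval.

We also determine the optimal trade-off. For a violation budget $\epsilon T\ge\sqrt{NT}$, the minimax interval regret is $\sqrt{NT}+N/(\epsilon(\rho_I+\epsilon))$, up to logarithms and powers of the episode length. In particular, without Slater's condition the best joint rate is $T^{2/3}$. On stochastic intervals, our $\sqrt T$ bounds hold even when errors cannot cancel across episodes.

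## 1 Introduction

A constrained MDP (Altman, 1999) models an agent that collects reward while keeping several costs under control. An online learner is judged by its *regret* against the best feasible policy and by its cumulative constraint *violation*. Both can be made sublinear when costs are stochastic. When costs are adversarial, this is impossible against policies that are feasible only on average (Mannor et al., 2009). One then competes with policies that are feasible in every episode, or with a fraction of the optimum.

Stradi et al. (2024b) gave the first algorithm that covers both regimes in CMDPs with bandit feedback. Its bounds are $\widetilde O(\sqrt T/\rho^2)$ when the Slater parameter $\rho$ is large enough, and $\widetilde O(T^{3/4})$ otherwise. The analysis rests on primal and dual learners that have low regret on every interval.

The constrained guarantee itself, however, concerns only the whole run. The adversarial $\rho$ involves a minimum over all episodes, so one infeasible episode voids the guarantee. One change in the cost distribution voids the stochastic analysis. Yet an environment whose regime is unknown may well pass through several regimes. This raises the question studied here:

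*Can one learner attain best-of-both-worlds guarantees on every interval, whatever happened before it, and at what price?*

### 1.1 Original Contributions

We answer this question with matching upper and lower bounds. In this overview we omit logarithms and powers of the episode length $H$.

**Guarantees on every interval (Theorem 3).** Our algorithm takes an accuracy $\epsilon\ge\sqrt{N/T}$. On every interval $I$ with a fixed transition function and a feasible policy, its violation and regret satisfy
$$V_I\lesssim \sqrt{NT}+\epsilon|I|,\qquad R_I\lesssim\sqrt{NT}+\frac{N}{\epsilon(\rho_I+\epsilon)}.$$
It knows neither $I$, nor the regime of $I$, nor $\rho_I$. The dependence on the number of constraints is logarithmic. If $I$ starts at the first episode, the second regret term disappears.

**A matching lower bound (Theorem 6).** This trade-off is optimal in $N$, $T$, $\epsilon$ and $\rho_I$, even for a stochastic environment that changes once. The dependence on the Slater parameter is therefore the price of not knowing when the interval begins.

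**No cancellations (Theorems 4 and 5).** On stochastic intervals we also bound *strong* regret and violation, which sum the positive parts of the per-episode errors. On intervals that start at the first episode, both are $\widetilde O(\sqrt T)$ without Slater's condition. To our knowledge, even for $I=[T]$, no earlier algorithm combines either strong guarantee with the adversarial guarantees of Stradi et al. (2024b).

The table shows the dependence on $T$ and $\rho$. A dash means that no bound is stated. The last column is attained by a single algorithm, that of Theorem 5.

| | Stradi et al. (2024b) | Stradi et al. (2025c) | This paper |
|---|---|---|---|
| Stochastic regret and violation | $\sqrt T/\rho^2$ or $T^{3/4}$ | $\sqrt T$ | $\sqrt T$ |
| Stochastic strong violation | – | $\sqrt T$ | $\sqrt T$ |
| Stochastic strong regret | – | – | $\sqrt T$ |
| Adversarial regret against always-feasible policies | $\sqrt T/\rho^2$ or $T^{3/4}$ | – | $\sqrt T$ |
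| Violation on every feasible interval | – | – | $\sqrt T$ |
| Regret on every feasible interval | – | – | $\sqrt T/\rho_I$ (optimal) |

We do not optimize the powers of $H$. The strong bounds carry an extra factor $\sqrt{|X|}$, where $X$ is the state space, and we do not know whether it is needed.

### 1.2 Related Works

**Best-of-both-worlds CMDPs.** Stradi et al. (2024a) treat full feedback, and Stradi et al. (2024b) treat bandit feedback. Interval regret is also used to bound Lagrange multipliers by Castiglioni et al. (2024).

The closest later work is Stradi et al. (2025c), which follows the bandit approach of Bernasconi et al. (2024). It removes Slater's condition and bounds strong violation by optimizing over occupancy measures. Its adversarial reward guarantee needs a policy that is safe at *each* state-action pair it visits. This is restrictive: for two actions with cost vectors $(1/2,-1)$ and $(-1,1/2)$, no such policy exists, although $\rho=1/4$.

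Slater-free whole-horizon bounds are also known with full information (Sinha and Vaze, 2024; Yu et al., 2026a,b). In purely stochastic CMDPs, strong bounds were obtained by linear programming (Efroni et al., 2020) and, under Slater's condition, by policy optimization (Stradi et al., 2025a). Ding and Lavaei (2023) study CMDPs with variation budgets. Zhao et al. (2022) study interval guarantees for constrained learning with full information.

**Unconstrained MDPs.** The optimal dependence on $|X|$ for whole-horizon regret was recently obtained by Li and Tsuchiya (2026), Zhang (2026), Kulkarni et al. (2026) and, with a model-free method, Levy et al. (2026). We do not claim that rate as new. We need an interval version that is unaffected by earlier transition functions, and we give a self-contained proof of one.

**Borrowed ideas.** We use fixed share (Herbster and Warmuth, 1998) and dyadic covers (Daniely et al., 2015). Our primal estimator is related to geometric resampling (Neu and Bartók, 2016). Its analysis uses the variance cancellation of implicit exploration (Neu, 2015) and a standard value decomposition (Shani et al., 2020). Our dual step is a form of defensive forecasting (Vovk et al., 2005). Stradi et al. (2025a) set multipliers from the sign of an estimated violation, and Stradi et al. (2025b) randomize between two policies to obtain safety. Our lower bound hides a change in one block, as in Garivier and Moulines (2011).

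## 2 Problem Setting

### 2.1 Online Constrained Markov Decision Processes

The state space $X$ has layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$, and transitions go from one layer to the next. The action set $A$ has at least two elements. There are $m$ constraints, and $N:=|X||A|$.

For a transition function $P$ and a policy $\pi$, the *occupancy measure* $q^{P,\pi}(x,a)$ is the probability of visiting $(x,a)$. Its entries sum to $H$. The convex set of these measures is denoted by $\Delta(P)$.

Episode $t\in[T]$ proceeds as follows.

1. The learner chooses a distribution over policies. Ours is supported on at most two.
2. Knowing the past and this distribution, the environment chooses a transition function $P_t$ and a law for the rewards $r_t\in[0,1]^{N}$ and the costs $G_t\in[-1,1]^{N\times m}$.
3. A policy is drawn and run under $P_t$. Independently, $(r_t,G_t)$ is drawn.
4. The learner sees its trajectory, and the rewards and costs along it.

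Let $\mathbb E_t$ denote expectation conditioned on everything before step 3. Put $\bar r_t=\mathbb E_t r_t$ and $\bar G_t=\mathbb E_tG_t$, with columns $\bar g_{t,i}$. Let $q_t$ be the occupancy measure of the learner's randomized choice, as in Stradi et al. (2025b). An adversary corresponds to laws that are point masses.

### 2.2 Feasibility

Let $I\subseteq[T]$ be an interval on which $P_t$ equals some fixed $P_I$. Its *Slater parameter* is
$$\rho_I:=\max_{q\in\Delta(P_I)}\ \min_{t\in I,\ i\in[m]}\ -\bar g_{t,i}^\top q,$$
and $q^\circ$ denotes a maximizer. We call $I$ *admissible* if $\rho_I\ge0$. A measure $q\in\Delta(P_I)$ is *feasible on $I$* if $\bar G_t^\top q\le0$ for all $t\in I$.

An admissible interval has *stochastic constraints* if $\bar G_t$ is constant on it. It is *stochastic* if $\bar r_t$ is constant as well. Nothing is assumed outside $I$.

### 2.3 Online Learning Problem

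For an admissible interval, define
$$R_I:=\max_{q\text{ feasible on }I}\ \sum_{t\in I}\bar r_t^\top(q-q_t),\qquad V_I:=\max_{i\in[m]}\sum_{t\in I}\bar g_{t,i}^\top q_t .$$
For $I=[T]$, these are the measures of Stradi et al. (2024b), up to $\widetilde O(H\sqrt T)$ martingale terms. The baseline is the constrained optimum when constraints are stochastic, and their "weaker baseline" when constraints are adversarial.

The strong measures are
$$V_I^+:=\sum_{t\in I}\max_{i\in[m]}\,[\bar g_{t,i}^\top q_t]_+,\qquad R_I^+:=\sum_{t\in I}[\mathrm{OPT}_I-\bar r_t^\top q_t]_+ .$$
The second is defined for stochastic $I$, where $\mathrm{OPT}_I$ is the largest per-episode reward of a feasible measure.

## 3 A Multi-Scale Primal-Dual Approach

A single primal-dual learner faces a conflict. After a difficult period its multipliers are large, so it reacts slowly to rewards. Resetting them repeatedly lets violation accumulate.

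We therefore keep one primal-dual *unit* for each scale of the multipliers. In every episode, each unit proposes a policy and forecasts that policy's largest cost. The meta-algorithm mixes two adjacent units so that the mixed forecast equals a small tolerance.

**Parameters.** Fix $\delta\in(0,1)$. Let $\iota:=10\ln(mNT/\delta)$ and $\epsilon_0:=H^2\sqrt{N\iota/T}$. We assume $\epsilon_0\le H$, since otherwise our upper bounds are trivial. Given $\epsilon\in[\epsilon_0,H]$, set
$$K:=\lceil\log_2(2H/\epsilon)\rceil,\qquad s:=129\epsilon,\qquad \Lambda_0:=0,\qquad \Lambda_k:=2^k\quad(k\ge1).$$
The units are indexed by $k=0,\dots,K$. Unit $0$ has accuracy $\epsilon_0$, and unit $k\ge1$ has accuracy $\epsilon_k:=\epsilon$. Put
$$\theta_k:=\frac{\epsilon_k}{NH^2},\qquad b_k:=\frac{H^4N\iota}{\epsilon_k},\qquad B_k:=128\,b_k,\qquad B:=B_1 .$$
Note that $\theta_k\le 1/(NH)\le1/(4H)$, that $b_0=\epsilon_0T$, and that $H\le B\le B_0$.

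Unit $k$ uses multipliers whose $\ell_1$-norm lies in $[\Lambda_k,\Lambda_{k+1}]$. Its penalty for a cost $z$ is
$$\psi_k(z):=\max_{\beta\in[\Lambda_k,\Lambda_{k+1}]}\beta(z-s)=\Lambda_{k+1}[z-s]_+-\Lambda_k[s-z]_+ .\tag{1}$$

### 3.1 Meta-Algorithm

**Algorithm 1.** Set $\kappa=0$, the index of the highest unlocked unit. In episode $t$:

1. Obtain a policy $\pi_t^k$ and a forecast $z_t^k\in[-H,H]$ from each unit.
2. For $u\in[0,K]$, put $p^k(u):=[1-|u-k|]_+$ and $z_t(u):=\sum_kp^k(u)z_t^k$. Let $u_t$ be the smallest $u\in[0,\kappa]$ with $z_t(u)\le s$. If there is none, let $u_t=\kappa$.
3. Draw $k_t$ with probabilities $p_t^k:=p^k(u_t)$. Play $\pi_t^{k_t}$ and update unit $k_t$ only.
4. Record the *overflow* $o_t:=[z_t(u_t)-s]_+$. If $u_t=\kappa$, add $o_t$ to a counter. If the counter is at least $2B$ and $\kappa<K$, increase $\kappa$ by one and reset the counter to zero.

Both halves of a unit use the fixed-share update. For a distribution $w$ on a finite set $\mathcal S$ and gains $\gamma\in[-1,1]^{\mathcal S}$, it is
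$$\mathrm{FS}_\theta(w,\gamma)(e):=\Big(1-\frac{\theta^2}4\Big)\frac{w(e)\exp(\theta\gamma(e))}{\sum_{e'}w(e')\exp(\theta\gamma(e'))}+\frac{\theta^2}{4|\mathcal S|}.$$
All such distributions start uniform.

### 3.2 Primal Regret Minimizer

The dual half of unit $k$ supplies a multiplier $\lambda_t^k\in\mathbb R_{\ge0}^m$. The primal loss is
$$\ell_t^k(x,a):=\frac12+\frac{(G_t\lambda_t^k)(x,a)-r_t(x,a)}{4\Lambda_{k+1}}\in[0,1].$$
We write $\bar\ell_t^k:=\mathbb E_t\ell_t^k$, $q_t^k:=q^{P_t,\pi_t^k}$ and $v_t^k:=\bar G_t^\top q_t^k$.

The primal learner holds the last value observed at each pair and lets it decay. It keeps no transition model, so an outdated model cannot mislead it.

**Algorithm 2.** Start with $Q=0$. Whenever unit $k$ is drawn, with current policy $\pi$ and trajectory $(x_h,a_h)_h$:

1. Let $U(x):=\sum_a\pi(a|x)Q(x,a)$, with $U(x_H):=0$.
2. Let $\widetilde Q(x_h,a_h):=\ell_t^k(x_h,a_h)+U(x_{h+1})$ for each $h<H$, and $\widetilde Q:=Q$ at all other pairs.
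3. At every state, set $\pi(\cdot|x)\leftarrow\mathrm{FS}_{\theta_k}\big(\pi(\cdot|x),-Q(x,\cdot)/H\big)$.
4. Set $Q\leftarrow(1-4H\theta_k)\widetilde Q$.

### 3.3 Dual Forecaster

The dual half checks its forecast against a set of *tests*. In each episode, test $e$ names a constraint $i_e$ and claims a cost $c_e$ for the policy $\pi_t^k$.

- For each $i\in[m]$, a *constant test* has $i_e=i$ and $c_e=2H$.
- For each $d=0,\dots,D:=\lceil\log_2T\rceil$, there is a *scale test*. Cut time into consecutive blocks of length $2^d$. Form empirical transitions, costs and rewards from the earlier episodes of the current block, with arbitrary valid values at unvisited pairs. Let $\tilde v_t^{k,d}$ be the cost vector of $\pi_t^k$ in this model. The test names a largest coordinate of $\tilde v_t^{k,d}$ and claims its value.

**Algorithm 3.** Unit $k$ keeps a distribution $w$ over the tests and one extra item $0$. Sums over $e$ range over the tests. In every episode, the unit chooses
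$$z=z_t^k\in\arg\min_{z'\in[-H,H]}\ \frac{w(0)}{\Lambda_{k+1}}\psi_k(z')+\sum_ew(e)[c_e-z']_+ .$$
First-order optimality provides $\beta\in[\Lambda_k,\Lambda_{k+1}]$ and $\chi_e\in[0,1]$ such that $\beta(z-s)=\psi_k(z)$, $\chi_e(c_e-z)=[c_e-z]_+$, and
$$\Big(\frac{w(0)\beta}{\Lambda_{k+1}}-\sum_ew(e)\chi_e\Big)(z'-z)\ge0\qquad\text{for all }z'\in[-H,H].\tag{2}$$
Let $\mu$ be the distribution on $[m]$ with $\mu_i\propto\sum_{e:i_e=i}w(e)\chi_e$. It is well defined because constant tests have $\chi_e=1$. Set $\lambda_t^k:=\beta\mu$.

If the unit is drawn, let $\hat v\in[-H,H]^m$ be the observed total cost vector. Update $w\leftarrow\mathrm{FS}_{\theta_k}(w,\gamma)$ with
$$\gamma(e):=\frac{\chi_e(\hat v_{i_e}-z)}{2H},\qquad\gamma(0):=\frac{\beta}{\Lambda_{k+1}}\cdot\frac{z-\mu^\top\hat v}{2H}.$$

Besides the state-by-state updates, an episode needs $O(m\log^2T)$ policy evaluations and $K+1$ one-dimensional piecewise linear minimizations. No program over occupancy measures is solved. The scale tests are needed only for the strong measures.

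### 3.4 No-Interval Regret Property of the Units

**Theorems 1–5 hold on an event of probability at least $1-\delta$, simultaneously for all units, intervals and comparators.** For an interval $I$, write
$$n_k:=\sum_{t\in I}p_t^k,\qquad\mathcal E_k(I):=\epsilon_kn_k+b_k .$$

**Theorem 1.** *Suppose that $P_t=P_I$ on $I$, and let $J=\{t\in I:k_t=k\}$. For every $q\in\Delta(P_I)$,*
$$\sum_{t\in J}(\bar\ell_t^k)^\top(q_t^k-q)\le6(\epsilon_k|J|+b_k).$$

In the next statement, $\chi_e,i_e,\beta,\mu$ are those of unit $k$ in episode $t$.

**Theorem 2.** *For every interval $I$, unit $k$ and test $e$,*
$$\sum_{t\in I}p_t^k\,\chi_e\,(v_{t,i_e}^k-z_t^k)\le5\,\mathcal E_k(I).\tag{3}$$
*If $P_t=P_I$ on $I$, then for every $q\in\Delta(P_I)$,*
$$\sum_{t\in I}p_t^k\Big[\bar r_t^\top(q-q_t^k)+\psi_k(z_t^k)+\beta\big(s-\mu^\top\bar G_t^\top q\big)\Big]\le64\Lambda_{k+1}\mathcal E_k(I).\tag{4}$$

Inequality (3) says that forecasts do not systematically understate costs. Inequality (4) says that a unit that forecasts costs above $s$ must earn a matching surplus of reward.

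## 4 Theoretical Analysis

### 4.1 Guarantees on Every Interval

**Theorem 3.** *For every $\epsilon\in[\epsilon_0,H]$, Algorithm 1 satisfies, on every admissible interval $I$,*
$$V_I\le\widetilde O\big(H^2\sqrt{NT}+\epsilon|I|\big),\qquad R_I\le\widetilde O\Big(H^2\sqrt{NT}+\frac{H^5N}{\epsilon(\rho_I+\epsilon)}\Big).$$
*If $I$ starts at the first episode, then $R_I\le\widetilde O(H^2\sqrt{NT})$.*

For $\epsilon=\epsilon_0$, this gives $V_I\le\widetilde O(H^2\sqrt{NT})$ and $R_I\le\widetilde O(H^3\sqrt{NT}/\rho_I)$.

The proof cuts the units at the multiplier scale $H/(\rho_I+\epsilon)$. Units above the cut are strictly safe on average. They can therefore be used often only to offset excess cost forecast by the unit just below the cut. By (4), that excess comes with a reward surplus, which pays for the time spent above the cut. The cut appears only in the analysis, so every interval can have its own.

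### 4.2 Stochastic Setting

**Theorem 4.** *Let $\epsilon=\epsilon_0$. On every interval with stochastic constraints and arbitrary rewards,*
$$V_I^+\le\widetilde O\big(H^2|X|\sqrt{|A|T}\big).$$
*On every stochastic interval with $\rho_I>0$, also $R_I^+\le\widetilde O\big(H^3|X|\sqrt{|A|T}/\rho_I\big)$.*

One more rule removes $\rho_I$ from the strong regret when $I$ starts at the first episode. It prevents the mixture's estimated reward from falling below an upper bound on the optimum.

**The reward guard.** Let $M:=c_1H^2|X|\sqrt{|A|T}\,\iota^2$ for a large absolute constant $c_1$, and let $W:=20(K+1)M\iota$. Let $\tilde r_t^k$ be the reward of $\pi_t^k$ in the empirical model of scale $D$, which uses all past episodes. Define
$$f_t^k:=\tilde r_t^k-\psi_k(z_t^k),\qquad\tau_t^k:=\frac{2\Lambda_{k+1}M+\sum_{t'<t}p_{t'}^kf_{t'}^k}{1+\sum_{t'<t}p_{t'}^k},\qquad\tau_t:=\min_k\tau_t^k .$$
After step 2 of Algorithm 1, replace $u_t$ by the smallest $u\in[0,u_t)$ with $\sum_kp^k(u)\tilde r_t^k\le\tau_t$, if there is one. Call such an episode *guarded*. The guard is switched off for good once the total overflow of guarded episodes reaches $W$.

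**Theorem 5.** *Let $\epsilon=\epsilon_0$ and use the reward guard. On every stochastic interval that starts at the first episode, even if $\rho_I=0$,*
$$\max\{R_I^+,V_I^+\}\le\widetilde O\big(H^2|X|\sqrt{|A|T}\big).$$
*Theorems 3 and 4 remain valid, except that the bound on $V_I$ becomes $\widetilde O(H^2|X|\sqrt{|A|T})$.*

### 4.3 Adversarial Setting

Theorem 3 already bounds the regret against always-feasible policies. It also gives a fraction of the *unconstrained* optimum. Indeed, for any $q\in\Delta(P_I)$, the measure $(\rho_Iq+Hq^\circ)/(\rho_I+H)$ is feasible on $I$, and rewards are nonnegative.

**Corollary 1.** *On every admissible interval, with $R_I$ bounded as in Theorem 3,*
$$\sum_{t\in I}\bar r_t^\top q_t\ge\frac{\rho_I}{\rho_I+H}\max_{q\in\Delta(P_I)}\sum_{t\in I}\bar r_t^\top q-R_I .$$

### 4.4 Lower Bound

For given $H$ and $A$, consider the deterministic MDP whose first $H$ layers form a complete $|A|$-ary tree. For $H=1$, this is a multi-armed bandit.

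**Theorem 6.** *Consider this MDP with $m=1$ and $T\ge N$. Fix $\rho\in[0,1]$ and $\epsilon\in(0,1/32]$, both known to the learner. Suppose that the following holds in every environment whose law changes at most once: with probability at least $0.9$, all stochastic intervals with $\rho_I=\rho$ satisfy $V_I\le\epsilon T$ and $R_I\le R$. Then*
$$R=\Omega\Big(\sqrt{NT}+\frac{\epsilon}{\rho+\epsilon}\min\Big\{T,\frac N{\epsilon^2}\Big\}\Big).$$

For $\epsilon\ge\sqrt{N/T}$, this matches Theorem 3. Up to logarithms and powers of $H$, we obtain three consequences.

- With violation of order $\sqrt{NT}$, the optimal interval regret is $\min\{T,\sqrt{NT}/\rho\}$.
- For known $\rho$, the optimal common bound on interval regret and violation is $\min\{\sqrt{NT/\rho},\ N^{1/3}T^{2/3}\}$.
- Without Slater's condition, the optimal common bound is $N^{1/3}T^{2/3}$.

Since $R_I^+\ge R_I$, the dependence on $T$ and $\rho_I$ of the strong regret in Theorem 4 is optimal as well.

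# Appendix

Appendix A collects standard tools. Appendices B and C analyze one unit. Appendix D proves Theorem 3, Appendix E proves Theorems 4 and 5, and Appendix F proves Theorem 6.

Each concentration statement used in Appendices A–E fails with probability at most $2T^2\exp(-\iota)$, and fewer than $(mNT)^5$ are used. We work on their intersection, which has probability at least $1-\delta$. None of them involves a comparator, so comparators and intervals may be chosen in hindsight. Appendices A–C apply to any rule that chooses $p_t$ from the past.

## A Auxiliary Lemmas

**Lemma 1.** *Let $\xi_t$ be martingale differences with $|\xi_t|\le1/\alpha$ and conditional variances $\sigma_t^2$. With probability at least $1-T^2\exp(-\iota)$, every interval $I$ satisfies*
$$\sum_{t\in I}\xi_t\le\alpha\sum_{t\in I}\sigma_t^2+\iota/\alpha.$$

*Proof.* We have $\exp(y)\le1+y+y^2$ for $y\le1$. Hence $\exp\big(\sum(\alpha\xi_t-\alpha^2\sigma_t^2)\big)$ is a supermartingale from any starting time. Apply Markov's inequality and a union bound over intervals. ∎

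We use the following consequence. Suppose that $|Y_t|\le c$ and that $Y_t=0$ unless $k_t=k$. Taking $\alpha=\theta_k/c$ gives
$$\Big|\sum_{t\in I}(Y_t-\mathbb E_tY_t)\Big|\le c\Big(\theta_kn_k+\frac\iota{\theta_k}\Big)\le\frac c{H^2}\,\mathcal E_k(I).\tag{5}$$

**Lemma 2.** *For each fixed-share sequence in the algorithm, each set $J$ of consecutive updates and each item $e$,*
$$\sum_{n\in J}\big(\gamma_n(e)-w_n^\top\gamma_n\big)\le\theta|J|+\iota/\theta .$$
*If the gains lie in $[-1,0]$, then also $w_{n+1}(e)\ge\exp(-2\theta)\,w_n(e)$.*

*Proof.* We have $1-\theta^2/4\ge\exp(-\theta^2/2)$. Together with Hoeffding's lemma, this gives
$$\ln w_{n+1}(e)\ge\ln w_n(e)+\theta\big(\gamma_n(e)-w_n^\top\gamma_n\big)-\theta^2 .$$
Since $\theta^2\ge1/(NT)$, all weights are at least $\theta^2/(4|\mathcal S|)\ge\exp(-\iota)$. Summing over $J$ proves the first claim. For the second, the normalizer is at most one, so a weight is multiplied by at least $\exp(-\theta-\theta^2/2)$. ∎

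**Lemma 3.** *Let $J$ be an initial segment of a block of scale $d$. If $P_t$ and $\bar G_t$ are constant on $J$, then*
$$\sum_{t\in J}\sum_kp_t^k\,\|\tilde v_t^{k,d}-v_t^k\|_\infty\le O\big(H^2|X|\sqrt{|A|T}\,\iota\big).$$
*The same bound holds for the estimated rewards if $P_t$ and $\bar r_t$ are constant on $J$.*

*Proof.* Fix the start of the block and a pair $(x,a)$. Along successive visits to this pair, the observed costs, rewards and successor indicators, minus their conditional means, are bounded martingale differences. Apply Azuma's inequality, with a union bound over the number of visits and over the $2^{|X|}$ sign vectors.

Let $N_t(x,a)$ be the number of earlier visits in the block, or $1$ if there are none. For $t\in J$, the cost errors and the $\ell_1$ transition error at $(x,a)$ are then $O(\sqrt{|X|\iota/N_t(x,a)})$. Values in the empirical model lie in $[-H,H]$. Unrolling the difference of the two Bellman equations gives
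$$\|\tilde v_t^{k,d}-v_t^k\|_\infty\le O\big(H\sqrt{|X|\iota}\big)\sum_{x,a}\frac{q_t^k(x,a)}{\sqrt{N_t(x,a)}} .$$
Averaging over $k$ replaces $q_t^k$ by $q_t$. By Azuma's inequality, $\sum_{t\in J}\sum_{x,a}q_t/\sqrt{N_t}$ exceeds the same sum with visit indicators in place of $q_t$ by $O(H\sqrt{T\iota})$. That sum is at most $3\sqrt{NHT}$ by Cauchy–Schwarz. The claim follows, and rewards are treated identically. ∎

## B Omitted Proofs for the Primal Algorithm

**Proof of Theorem 1.** Drop the index $k$ and put $\zeta:=H\theta\le1/4$. Number the episodes in which the unit is drawn by $n$. Let $\mathbb E_n$ also condition on that draw. We apply Lemma 1 in global time, with zero increments in the other episodes.

By induction, $Q_n$ and $\widetilde Q_n$ take values in $[0,H-h]$ on layer $h$. Define
$$y_n(x,a):=\bar\ell_n(x,a)+\sum_{x'}P_n(x'|x,a)U_n(x').$$
For $q\in\Delta(P_n)$, flow conservation gives
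$$U_n(x_0)-\bar\ell_n^\top q=\sum_{x,a}q(x,a)\big(U_n(x)-Q_n(x,a)\big)+\sum_{x,a}q(x,a)\big(Q_n-y_n\big)(x,a).\tag{6}$$

**The learner's loss.** For $q=q_n$, the first sum in (6) vanishes. Therefore
$$\bar\ell_n^\top q_n-U_n(x_0)=\mathbb E_nZ_n,\qquad Z_n:=\sum_{x,a}(\widetilde Q_n-Q_n)(x,a).$$
Since $\widetilde Q_n-Q_n=Q_{n+1}-Q_n+4\zeta\widetilde Q_n$, we have $\sum_JZ_n\le NH+4NH^2\theta|J|$. Also $|Z_n|\le H^2$. Lemma 1 with $\alpha=\theta/H^2$ gives
$$\sum_{n\in J}\big(\bar\ell_n^\top q_n-U_n(x_0)\big)\le NH+4NH^2\theta|J|+H^2\big(\theta|J|+\iota/\theta\big).\tag{7}$$

**The first sum in (6).** By Lemma 2 and $\|q\|_1=H$, its total over $J$ is at most $H^2(\theta|J|+\iota/\theta)$.

**The second sum in (6).** Fix $(x,a)$ and omit it from the notation. Let
$$\omega_n:=\zeta+(1-\zeta)q_n\ge\max\{\zeta,q_n\},\qquad\Phi_n:=\frac{Q_n}{\omega_n},\qquad\Phi_n':=\frac{(1-\zeta)\widetilde Q_n}{\omega_n}.$$
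Both $\Phi_n$ and $\Phi'_n$ lie in $[0,1/\theta]$. From $\mathbb E_n\widetilde Q_n=(1-q_n)Q_n+q_ny_n$ we get
$$\mathbb E_n\Phi_n'=\Phi_n-Q_n+y_n-\zeta y_n/\omega_n .$$
Moreover $\mathbb E_n(\widetilde Q_n-Q_n)^2\le q_nH(y_n+Q_n)$. The conditional variance of $\Phi'_n$ is thus at most $H(y_n+Q_n)/\omega_n$. Lemma 1 with $\alpha=\theta$ gives
$$\sum_{n\in J}(\Phi'_n-\mathbb E_n\Phi'_n)\le\zeta\sum_{n\in J}\frac{y_n+Q_n}{\omega_n}+\frac\iota\theta .$$
Combining the last two displays,
$$\sum_{n\in J}(Q_n-y_n)\le\sum_{n\in J}\big((1+\zeta)\Phi_n-\Phi_n'\big)+\iota/\theta .\tag{8}$$

Suppose that $n,n+1\in J$. These episodes share a transition function, and a trajectory contains $H$ actions. Lemma 2 therefore gives $q_{n+1}\ge\exp(-2\zeta)q_n$, and so $\omega_{n+1}\ge(1-\zeta)^2\omega_n$. Since $1-4\zeta\le(1-\zeta)^4$, it follows that
$$(1+\zeta)\Phi_{n+1}\le(1+\zeta)(1-\zeta)\Phi'_n\le\Phi_n' .$$
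The right side of (8) thus telescopes to at most $(2+\iota)/\theta$. The second sum in (6) totals at most $3H\iota/\theta$.

Adding these two bounds to (7) and using $NH\le1/\theta$ gives $6NH^2\theta|J|+6H^2\iota/\theta=6(\epsilon_k|J|+b_k)$. ∎

## C Omitted Proofs for the Dual Algorithm

**Proof of Theorem 2.** Let $J=\{t\in I:k_t=k\}$ and write $\mathcal E=\mathcal E_k(I)$. Applying (5) to $Y_t=\mathbb 1\{k_t=k\}$ gives
$$\epsilon_k|J|\le2\epsilon_kn_k+NH^2\iota\le2\epsilon_kn_k+b_k .\tag{9}$$

**The tests.** In each update, (2) with $z'=\mu^\top\hat v$ gives
$$2H\,w^\top\gamma=\Big(\sum_ew(e)\chi_e-\frac{w(0)\beta}{\Lambda_{k+1}}\Big)(\mu^\top\hat v-z)\le0 .$$
By Lemma 2 and (9), every test $e$, and also the item $e=0$, satisfies
$$2H\sum_{t\in J}\gamma_t(e)\le\epsilon_k|J|+2b_k\le3\mathcal E .$$
By (5) with $c=2H$, passing to conditional expectations adds at most $2\mathcal E$. For a test, this is (3). For the item $0$, it gives
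$$\sum_{t\in I}p_t^k\,\beta\,(z_t^k-\mu^\top v_t^k)\le5\Lambda_{k+1}\mathcal E .\tag{10}$$

**The Lagrangian.** By Theorem 1 and (9), $\sum_J(\bar\ell_t^k)^\top(q_t^k-q)\le12\mathcal E$. Apply (5) to $\mathbb 1\{k_t=k\}(\bar\ell_t^k)^\top q_t^k$. Apply it also to each coordinate $\mathbb 1\{k_t=k\}\bar\ell_t^k(x,a)$, and weight these bounds by $q(x,a)$. Each of the two steps costs at most $\mathcal E$. Hence, for all $q\in\Delta(P_I)$,
$$\sum_{t\in I}p_t^k(\bar\ell_t^k)^\top(q_t^k-q)\le14\mathcal E .$$
The constant $1/2$ in the loss cancels, because both measures have mass $H$. Multiplying by $4\Lambda_{k+1}$ gives
$$\sum_{t\in I}p_t^k\big[\bar r_t^\top(q-q_t^k)+\beta\mu^\top v_t^k-\beta\mu^\top\bar G_t^\top q\big]\le56\Lambda_{k+1}\mathcal E .$$
Add (10) and substitute $\beta z_t^k=\psi_k(z_t^k)+\beta s$ to obtain (4). ∎

## D Analysis of the Meta-Algorithm

Fix an admissible interval $I$ and define
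$$\mathrm{Reg}_k(q):=\sum_{t\in I}p_t^k\,\bar r_t^\top(q-q_t^k),\qquad S_k^+:=\sum_{t\in I}p_t^k[z_t^k-s]_+,\qquad S_k^-:=\sum_{t\in I}p_t^k[s-z_t^k]_+ .$$
The regret against $q$ is $\sum_k\mathrm{Reg}_k(q)$, and $|\mathrm{Reg}_k(q)|\le Hn_k$.

**Lemma 4.** *Suppose that $q\in\Delta(P_I)$ satisfies $\bar g_{t,i}^\top q\le-\varrho\le0$ for all $t\in I$ and $i\in[m]$. Then, for every $k$,*
$$\mathrm{Reg}_k(q)+\Lambda_{k+1}S_k^+-\Lambda_kS_k^-+\Lambda_k(\varrho+\epsilon)n_k\le\Lambda_{k+1}B_k .\tag{11}$$

*Proof.* The last term in the bracket of (4) is at least $\Lambda_k(129\epsilon+\varrho)$. For $k\ge1$, the right side of (4) equals $128\Lambda_k\epsilon n_k+64\Lambda_{k+1}b_k$. For $k=0$, it is at most $64\Lambda_1(\epsilon_0T+b_0)=\Lambda_1B_0$. Now use (1). ∎

**Lemma 5.** *With or without the guard, for every $t$ and every $k\ge1$,*
$$p_t^k[s-z_t^k]_+\le p_t^{k-1}[z_t^{k-1}-s]_+ .$$
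*In particular, $S_k^-\le S_{k-1}^+$.*

*Proof.* Suppose that the left side is positive, so that $u_t>k-1\ge0$. By construction, $z_t(u)>s$ for all $u<u_t$. Continuity gives $z_t(u_t)\ge s$. Since $z_t(k)=z_t^k<s$, we must have $u_t<k$. Only units $k-1$ and $k$ then have positive probability, and $z_t(u_t)\ge s$ gives the claim. ∎

For $q$ feasible on $I$, summing (11) over $k\le j$ gives
$$\sum_{k\le j}\mathrm{Reg}_k(q)+\sum_{k<j}\Lambda_{k+1}\big(S_k^+-S_{k+1}^-\big)+\Lambda_{j+1}S_j^+\le\sum_{k\le j}\Lambda_{k+1}B_k .\tag{12}$$
By Lemma 5, every term of the middle sum is nonnegative.

**Proof of Theorem 3.**

*Overflow.* Without the guard, $o_t>0$ implies $u_t=\kappa$. Each value $\kappa<K$ contributes at most $2B+H\le3B$ over the whole run. The episodes of $I$ with $u_t=K$ contribute at most $S_K^+$. By (12) with $j=K$,
$$\Lambda_{K+1}S_K^+\le H|I|+2\Lambda_{K+1}B_0 .$$
Since $\Lambda_{K+1}\ge H/\epsilon$, we obtain
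$$\sum_{t\in I}o_t\le3KB+2B_0+\epsilon|I| .\tag{13}$$

*Violation.* Sum (3) over $k$ for the constant test of constraint $i$:
$$\sum_{t\in I}\bar g_{t,i}^\top q_t\le\sum_{t\in I}z_t(u_t)+5\sum_k\mathcal E_k(I)\le s|I|+\sum_{t\in I}o_t+5\epsilon|I|+5(K+1)b_0 .$$
By (13), $V_I\le O(\epsilon|I|+KB_0)$, as claimed.

*Regret.* Write $\bar\rho:=\rho_I+\epsilon\le2H$. Let $j\ge0$ be the smallest index with $\Lambda_{j+1}\ge2H/\bar\rho$. Then $j<K$ and $\Lambda_{j+1}\le4H/\bar\rho$.

For $k>j$, apply (11) to $q^\circ$ and divide by $\Lambda_k$. Since $\mathrm{Reg}_k(q^\circ)\ge-Hn_k$ and $H/\Lambda_k\le\bar\rho/2$,
$$\frac{\bar\rho}2\,n_k\le2B+S_k^--2S_k^+\le2B+S_{k-1}^+-S_k^+ .$$
These inequalities telescope. For every feasible $q$,
$$\sum_{k>j}\mathrm{Reg}_k(q)\le H\sum_{k>j}n_k\le\frac{2H}{\bar\rho}\big(2KB+S_j^+\big)\le\Lambda_{j+1}\big(2KB+S_j^+\big).$$
For the remaining units, (12) gives
$$\sum_{k\le j}\mathrm{Reg}_k(q)\le2B_0+2\Lambda_{j+1}B-\Lambda_{j+1}S_j^+ .$$
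When we add the two bounds, $S_j^+$ cancels, and
$$R_I\le2B_0+\frac{8(K+1)HB}{\rho_I+\epsilon}.$$

*Intervals that start at the first episode.* Let $j$ be the value of $\kappa$ used in the last episode of $I$. No unit above $j$ has had positive probability.

For each $k<j$, the episodes of $I$ with $u_t=\kappa=k$ have total overflow at least $2B$. Each contributes its overflow to $S_k^+-S_{k+1}^-$. All other episodes contribute nonnegative amounts, by Lemma 5. Hence (12) gives
$$R_I\le2B_0+\sum_{k=1}^j\Lambda_{k+1}B-\sum_{k=0}^{j-1}2\Lambda_{k+1}B=2B_0 .\qquad∎$$

## E Analysis with Stochastic Constraints

In this appendix $\epsilon=\epsilon_0$, so $\mathcal E_k(J)\le2b_0$ for every interval $J$. Write $\bar v_t^k:=\max_iv_{t,i}^k$.

**Proof of Theorem 4.** Partition $I$ into at most $2(D+1)=O(\iota)$ dyadic blocks. On a block of scale $d$, let $e$ be the test of that scale, and put $\eta_t:=\|\tilde v_t^{k,d}-v_t^k\|_\infty$. Then
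$$[\bar v_t^k-z_t^k]_+\le[c_e-z_t^k]_++\eta_t=\chi_e(c_e-z_t^k)+\eta_t\le\chi_e(v_{t,i_e}^k-z_t^k)+2\eta_t .$$
Apply (3) and Lemma 3 on each block. For every $k$, this gives
$$\sum_{t\in I}p_t^k[\bar v_t^k-z_t^k]_+\le O\big(H^2|X|\sqrt{|A|T}\,\iota^2\big).\tag{14}$$
In each episode,
$$\nu_t:=\max_i[\bar g_{t,i}^\top q_t]_+\le s+o_t+\sum_kp_t^k[\bar v_t^k-z_t^k]_+ .$$
Summing over $I$ and using (13) and (14) bounds $V_I^+$.

Now let $I$ be stochastic, with mean reward $\bar r$ and $\rho_I>0$. The measure $(\rho_Iq_t+\nu_tq^\circ)/(\rho_I+\nu_t)$ is feasible, so $\bar r^\top q_t-\mathrm{OPT}_I\le H\nu_t/\rho_I$. Therefore
$$R_I^+=R_I+\sum_{t\in I}[\bar r^\top q_t-\mathrm{OPT}_I]_+\le R_I+HV_I^+/\rho_I .$$
Theorem 3 completes the proof. ∎

**Proof of Theorem 5.** The guard preserves Lemmas 4 and 5, and it adds at most $W+H$ to the right side of (13). The proofs of Theorems 3 and 4 therefore apply with the stated change.

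It remains to bound $R_I^+$ for a stochastic interval $I$ that starts at the first episode. Let $\bar r,\bar G$ be its means, and define
$$F_k:=\max_{q\in\Delta(P_I)}\ \Big\{\bar r^\top q-\psi_k\big(\max_i\bar g_i^\top q\big)\Big\}.$$
Since $\psi_k\le0$ on $(-\infty,s]$, we have $F_k\ge\mathrm{OPT}_I$. For large $c_1$, also $|F_k|\le\Lambda_{k+1}M$.

*Each unit's value stays close to $F_k$.* Put $\eta_t^k:=|\tilde r_t^k-\bar r^\top q_t^k|$. The function $\psi_k$ is nondecreasing and $\Lambda_{k+1}$-Lipschitz, so
$$[f_t^k-F_k]_+\le\eta_t^k+\Lambda_{k+1}[\bar v_t^k-z_t^k]_+ .$$
Let $q$ attain $F_k$. By (1), $\beta(\mu^\top\bar G^\top q-s)\le\psi_k(\max_i\bar g_i^\top q)$. Thus (4) gives
$$\sum_{t\in I}p_t^k(F_k-f_t^k)\le\Lambda_{k+1}B_0+\sum_{t\in I}p_t^k\eta_t^k .$$
Combine these bounds through $|y|=-y+2[y]_+$, and use Lemma 3 and (14). For large $c_1$,
$$\sum_{t\in I}p_t^k|f_t^k-F_k|\le\Lambda_{k+1}M .\tag{15}$$
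It follows that, for all $t\in I$,
$$0\le\tau_t^k-F_k\le\frac{4\Lambda_{k+1}M}{1+\sum_{t'<t}p_{t'}^k}.\tag{16}$$
In particular, $\tau_t\ge\mathrm{OPT}_I$.

*The guard stays on.* Let $t\in I$ be guarded and put $j=\lfloor u_t\rfloor$. Only units $j$ and $j+1$ can have positive probability, and both multiplier ranges contain $\Lambda_{j+1}$. Also $z_t(u_t)>s$. By (1) and the definition of the guard,
$$\Lambda_{j+1}o_t\le\sum_kp_t^k\psi_k(z_t^k)=\sum_kp_t^k(\tilde r_t^k-f_t^k)\le\sum_kp_t^k(\tau_t^k-f_t^k).$$
For these two units, $\Lambda_{k+1}\le2\Lambda_{j+1}$. Using (16),
$$o_t\le\sum_kp_t^k\Big(\frac{2|f_t^k-F_k|}{\Lambda_{k+1}}+\frac{8M}{1+\sum_{t'<t}p_{t'}^k}\Big).$$
We have $\sum_tp_t^k/(1+\sum_{t'<t}p_{t'}^k)\le2\ln(1+T)\le2\iota$. With (15), the guarded overflow in $I$ is at most $18(K+1)M\iota<W$. The guard is therefore active throughout $I$.

*Strong regret.* If $u_t>0$, the guard condition fails at every $u<u_t$. By continuity, $\sum_kp_t^k\tilde r_t^k\ge\tau_t\ge\mathrm{OPT}_I$. If $u_t=0$, then $\psi_0\ge0$ gives $\mathrm{OPT}_I-\tilde r_t^0\le F_0-f_t^0$. In both cases,
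$$[\mathrm{OPT}_I-\bar r^\top q_t]_+\le p_t^0|f_t^0-F_0|+\sum_kp_t^k\eta_t^k .$$
By (15) and Lemma 3, $R_I^+\le O(M)$. ∎

## F Proof of the Lower Bound

**Proof of Theorem 6.** Call the $|A|^H$ state-action pairs of layer $H-1$ *arms*. All other rewards and costs are zero. Since $|X|\le2|A|^{H-1}$, the number $n:=|A|^H-1$ is at least $N/4$.

**The constrained term.** In the base environment, arm $0$ has reward $0$ and cost $-\rho$. The other $n$ arms have reward $1$ and independent $\pm1$ costs with mean $\Delta:=4\epsilon\le1/8$. Every interval is stochastic with $\rho_I=\rho$. Put
$$\phi:=\frac{\Delta}{\Delta+\rho},\qquad L:=\Big\lfloor\min\Big\{T,\frac n{50\Delta^2}\Big\}\Big\rfloor\ge1,\qquad T':=L\lfloor T/L\rfloor\ge T/2 .$$
For an interval $J$, let $Y_J:=\sum_{t\in J}q_t(0)$. A measure is feasible exactly when it gives arm $0$ probability at least $\phi$. Thus, in the base environment,
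$$R_J=Y_J-\phi|J|,\qquad V_J=\Delta|J|-(\Delta+\rho)Y_J .$$

Assume for contradiction that $R<\phi L/4$, and split $[T']$ into blocks of length $L$. With probability at least $0.9$, both of the following hold.

- We have $V_{[T']}\le\epsilon T\le\Delta T'/2$, so the average of $Y_J$ over the blocks is at least $\phi L/2$.
- Every block has $R_J\le R$, so $Y_J\le5\phi L/4$.

On this event, at least a quarter of the blocks have $Y_J\ge\phi L/4$. Hence some fixed block $J$ satisfies $\mathbb P(Y_J\ge\phi L/4)\ge0.225$.

Choose an arm $a\ne0$ that is pulled at most $L/n$ times in expectation during $J$. In the alternative environment, its mean cost drops to $0$ at the start of $J$ and stays there. The block $J$ is still stochastic with $\rho_J=\rho$. Arm $a$ is now feasible, so $R_J=Y_J$.

By the chain rule, the KL divergence from the base to the alternative history, up to the end of $J$, is at most
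$$\frac Ln\,\mathrm{kl}\Big(\frac{1+\Delta}2,\frac12\Big)\le\frac{L\Delta^2}n\le\frac1{50}.$$
Pinsker's inequality bounds the total variation distance by $0.1$. In the alternative environment, $R_J\ge\phi L/4>R$ therefore has probability at least $0.125$. This contradicts the assumed guarantee, and so
$$R\ge\frac{\phi L}4=\Omega\Big(\frac\epsilon{\rho+\epsilon}\min\Big\{T,\frac N{\epsilon^2}\Big\}\Big).$$

**The term $\sqrt{NT}$.** This is the usual bandit argument (Auer et al., 2002). Give all $n+1$ arms cost $-\rho$ and Bernoulli$(1/2)$ rewards. Some arm $a$ has $\mathbb E\sum_tq_t(a)\le T/(n+1)\le T/2$. By Markov's inequality, $\sum_tq_t(a)\le3T/4$ with probability at least $1/3$.

Raise the mean reward of this arm to $(1+\Delta')/2$, where $\Delta':=\sqrt{(n+1)/(50T)}$. The KL divergence is again at most $1/50$. In the new environment, $R_{[T]}\ge\Delta'T/8$ with probability at least $1/3-0.1>0.1$. Hence $R=\Omega(\sqrt{NT})$. ∎
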